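\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\A}{\mathrm{A}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Exact Minimax Localization of Change-Points in Absolutely Regular Sequences of Random Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequences of random objects are usually dependent, and the dependence does not stop at a change-point. The junction between two segments is observed only once, yet it affects the limiting error in locating a fixed change. We determine how accurately a change can be located when this junction is unknown. The observations lie in a complete separable metric space, the segments have fixed stationary ergodic laws and lengths proportional to the sample size, and the loss is bounded and bowl-shaped. For absolutely regular sequences, we identify the exact asymptotic minimax risk as a limit of finite transport programs. We construct an estimator that attains it without knowing the laws, the type of change or a mixing rate. The number of changes is known, or is estimated if the mixing coefficients are summable. At all but countably many levels, the method gives confidence intervals of the shortest asymptotically valid fixed length. The minimax probability that an interval of $h$ points misses the change lies between $a_h/2$ and $2a_h$, where $a_h$ is the total error of the best test between the two laws from $h$ consecutive observations; both constants are sharp. The risk bound for our estimator needs absolute regularity only across the change. There it cannot be replaced by $\rho$-mixing: on an uncountable space, every estimator that is minimax for exact location has unbounded error for some ergodic segments with arbitrarily small maximal correlation.
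\end{abstract}

\noindent\textbf{Keywords}: Absolutely regular sequence; Change-point localization; Confidence interval; Kantorovich duality; Minimax risk; Non-Euclidean data.

\section{Introduction}

Once a change has been found in a sequence, one needs to know when it happened and how far the estimated date can be trusted. The date of a shift in wind direction, in market volatility or in a brain network is what links the shift to a possible cause. Such observations are often non-Euclidean and nearly always dependent. Moreover, the new regime starts from whatever state the old one left behind.

Localization is well understood for independent observations. \citet{hinkley} studied the error distribution of the maximum likelihood estimator. \citet{carlstein} proposed nonparametric estimators, and \citet{dumbgen} obtained their rates, limit laws and bootstrap confidence sets. \citet{ritov} constructed an asymptotically efficient estimator of a small change between unknown distributions. \citet{hore} gave finite-sample confidence sets for two independent exchangeable segments.

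For dependent observations, \citet{benhariz} showed that a change in the marginal distribution can be located with error $O_P(1)$ when correlations decay polynomially. \citet{ryabkos} and \citet{khaleghi} obtained error $o(T)$, where $T$ is the sample size, for arbitrary stationary ergodic segments. \citet{huskova} justified block bootstrap intervals for mean changes that shrink with $T$, while \citet{cho} pointed out that the standard block bootstrap does not carry over to fixed changes. For non-Euclidean data, \citet{wang} introduced a Ball detection function and studied its consistency for an absolutely regular sequence made of ergodic stationary segments. Later methods for random objects include those of \citet{dubey} and \citet{zhang}.

The model of \citet{wang} leaves open how consecutive segments are joined. They may be independent, share innovations, or be linked in any other absolutely regular way. We call their joint law the \emph{junction}. A longer sample tells us more about each segment, but it still passes through the junction only once. Even when both segment laws are known, therefore, the change-point has no specified likelihood. Assuming independent segments can be badly misleading: in Section \ref{sec:ar}, one point suffices under that assumption while a valid interval must be arbitrarily long. To our knowledge, the best attainable accuracy in this model has not been determined.

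We determine it for fixed segment laws, segments of length proportional to $T$, and bounded bowl-shaped losses. There are three main results.

First, we identify the exact minimax risk over absolutely regular junctions and attain it from the data alone, given the number of changes (Theorems \ref{thm:lower}, \ref{thm:lp} and \ref{thm:upper}). Asymptotically, nothing is lost by not knowing the segment laws. The change may be in the marginal distribution or only in the serial dependence. The risk can itself be estimated, which yields the shortest valid fixed-length confidence intervals at all but countably many levels (Theorem \ref{thm:ci}).

Second, locating the change within $h$ points is as hard as testing between the two laws from $h$ observations, up to the sharp factors $1/2$ and $2$ (Theorem \ref{thm:test}). This comparison concerns known laws and needs only stationarity.

Third, the type of mixing matters. Our risk bound holds for merely ergodic segments if the dependence \emph{between} them is absolutely regular. On an uncountable space, no estimator satisfies this bound for exact location if that dependence is only $\rho$-mixing (Theorem \ref{thm:no}).

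The main device is to learn, together with an estimator, a bound on its loss that is a function of the past plus a function of the future. The mean of such a bound does not depend on the junction. This uses duality for marginal problems \citep{kellerer}; learned dual bounds also appear in causal inference \citep{ji}. We learn the bound by the gradient method of \citet{zinkevich}, and convert regret into risk in the spirit of \citet{gyorfi} and \citet{cesa}. Our counterexample uses a diagonal argument of the kind found in \citet{adams} and \citet{ryabko}.

Section 2 defines and characterizes the localization risk. Section 3 presents the estimator, the confidence intervals and the impossibility result. Section 4 gives examples and Section 5 concludes. The theorems are proved in the Appendix.

\section{Localization Risk in Dependent Sequences}

\subsection{Review of Absolute Regularity}

Let $\A$ be a complete separable metric space and $Z=(Z_t)_{t\in\Z}$ the coordinate sequence on $\A^{\Z}$. Write $\F_a^b$ for the $\sigma$-field generated by $Z_a,\ldots,Z_b$, and $I(\cdot)$ for the indicator function.

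For two $\sigma$-fields, $\beta(\mathscr A,\mathscr B)$ is the total variation distance between their joint law and the product of their marginal laws. Thus the mean of a $[0,1]$-valued function of two groups of variables changes by at most $\beta$ when the groups are made independent. A law, stationary or not, is \emph{absolutely regular} if
\[
\beta(l)=\sup_s\beta(\F_{-\infty}^s,\F_{s+l}^\infty)\to0\qquad\text{as }l\to\infty .
\]
A stationary absolutely regular law is ergodic. The \emph{maximal correlation} $\rho(\mathscr A,\mathscr B)$ is the supremum of the correlation between square integrable $\mathscr A$-measurable and $\mathscr B$-measurable variables. See \citet{bradley} for both coefficients.

\subsection{Junctions and Localization Risk}

Let $P$ and $Q$ be stationary laws on $\A^{\Z}$.

\begin{definition}
A junction at $t$ is a law on $\A^{\Z}$ that agrees with $P$ on $\F_{-\infty}^t$ and with $Q$ on $\F_{t+1}^\infty$. The set of these laws is denoted by $\J_t$.
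\end{definition}

A \emph{loss} is a function $\ell:\Z\to[0,1]$ with $\ell(0)=0$ that is nonincreasing for $u\le0$ and nondecreasing for $u\ge0$. The main example is
\[
\ell_h(u)=I(u\notin\{-h+1,\ldots,0\}),
\]
for which $\ell_h(\delta-t)=1$ when the interval $\{\delta,\ldots,\delta+h-1\}$ misses $t$. Estimators are integer-valued and may be randomized.

\begin{definition}
The localization risk is $R_\ell(P,Q)=\sup_{N\ge1}r_N$, where
\[
r_N=\sup_{\Gamma_1\in\J_1,\ldots,\Gamma_N\in\J_N}\ \inf_{\delta}\ \frac1N\sum_{t=1}^NE_{\Gamma_t}\ell(\delta-t),
\]
and $\delta$ ranges over all estimators based on the whole sequence $Z$. We write $R_h$ when $\ell=\ell_h$.
\end{definition}

Clipping $\delta$ to $\{1,\ldots,N\}$ does not increase its loss here. The definition allows arbitrary dependence between the segments, but the next theorem shows that weakly dependent junctions are already least favorable.

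\begin{theorem}\label{thm:lower}
Let $P$ and $Q$ be stationary and absolutely regular, and let $\epsilon>0$. There are an integer $N$ and absolutely regular junctions $\Gamma_t\in\J_t$, $1\le t\le N$, such that every estimator $\delta$ satisfies
\[
\max_{1\le t\le N}E_{\Gamma_t}\ell(\delta-t)\ge R_\ell(P,Q)-\epsilon .
\]
\end{theorem}

These junctions can be shifted to any place in a sample of size $T$. Hence the bound applies even to an oracle who knows $P$ and $Q$ and is told $N$ consecutive times that contain the change. For any sequence of estimators, one of the $N$ junctions forces this risk for infinitely many $T$.

\subsection{Localization and Testing}

Let
\[
a_h=\min_{D\in\F_1^h}\{P(D)+Q(D^c)\}
\]
be the total error of the best test between $P$ and $Q$ from $h$ consecutive observations.

\begin{theorem}\label{thm:test}
For all stationary $P,Q$ and all $h\ge1$,
\[
a_h/2\le R_h(P,Q)\le 2a_h .
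\]
Moreover, for every $T\ge h$ there is an interval of $h$ points, computed from $P$, $Q$ and $Z_1,\ldots,Z_T$, that misses $t$ with probability at most $2a_h$ for all $0\le t\le T$ and all junctions at $t$.
\end{theorem}

Section \ref{sec:sharp} shows that neither constant can be improved. For distinct ergodic laws $a_h\to0$, so $R_h\to0$ at the same rate.

\subsection{Localization Risk as a Transport Program}

Let $B_1,B_2,\ldots$ be the closed balls with positive rational radii and centers in a fixed countable dense subset of $\A$. Code an observation $z$ by the letter $(I(z\in B_i))_{i\le N}$. A block of $N$ observations then becomes a \emph{word} $x=(x_1,\ldots,x_N)$, and there are $2^{N^2}$ words. Let $W$ be the word of $Z_1,\ldots,Z_N$.

\begin{definition}
A certified rule $\kappa=(\delta,f,g)$ consists of a probability vector $\delta(\cdot\mid x)$ on $\{1,\ldots,N\}$ for each word $x$, and of $[0,1]$-valued functions $f_t$ of $(x_1,\ldots,x_t)$ and $g_t$ of $(x_{t+1},\ldots,x_N)$, such that
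\begin{equation}\label{eq:cert}
\sum_{s=1}^N\delta(s\mid x)\,\ell(s-t)\le f_t(x)+g_t(x)\qquad\text{for all $x$ and }1\le t\le N .
\end{equation}
\end{definition}

We use one coordinate for each value $\delta(s\mid x)$, $f_t(x_1,\ldots,x_t)$ and $g_t(x_{t+1},\ldots,x_N)$. The certified rules then form a nonempty convex polytope $\K_N$ in a unit cube of dimension at most $3N2^{N^2}$. Consider the linear program
\begin{equation}\label{eq:lp}
v_N=\min_{\kappa\in\K_N}L(\kappa),\qquad L(\kappa)=\frac1N\sum_{t=1}^N\{E_Pf_t(W)+E_Qg_t(W)\}.
\end{equation}

\begin{theorem}\label{thm:lp}
If $P$ and $Q$ are distinct stationary ergodic laws, then $v_N\to R_\ell(P,Q)$ as $N\to\infty$.
\end{theorem}

The constraints of (\ref{eq:lp}) are known, and its objective involves $P$ and $Q$ separately. It can therefore be learned from the two segments without further observations of the junction.

\section{Localization of Change-Points}

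We observe $Z_1,\ldots,Z_T$. Their joint law may depend on $T$, subject to the assumptions below.

\begin{assumption}\label{ass:seg}
There are a fixed $k$ and times $0=\tau_0<\tau_1<\cdots<\tau_{k+1}=T$ with $\liminf_T\min_j(\tau_{j+1}-\tau_j)/T>0$. For $0\le j\le k$, the segment $(Z_t)_{\tau_j<t\le\tau_{j+1}}$ is distributed as a stretch of a fixed stationary ergodic law $P_j$. Consecutive laws are distinct.
\end{assumption}

\begin{assumption}\label{ass:jun}
There is a sequence $b(l)\to0$ such that, for all $T$, $1\le j\le k$ and $l\ge1$,
\[
\beta(\F_1^{\tau_j},\F_{\tau_j+l}^T)\le b(l),\qquad \beta(\F_1^{\tau_j-l},\F_{\tau_j+1}^T)\le b(l).
\]
\end{assumption}

\begin{assumption}\label{ass:all}
There is a sequence $\beta(l)\to0$ such that $\beta(\F_1^s,\F_{s+l}^T)\le\beta(l)$ for all $T$, $s$ and $l\ge1$.
\end{assumption}

Assumption \ref{ass:all} is the dependence condition of \citet{wang}, without their polynomial rate. It implies Assumption \ref{ass:jun}, which concerns only the dependence across the change-points.

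\subsection{Two-Stage Algorithm}

The first stage is a least squares segmentation. Call a set or an estimator \emph{finitary} if it depends on the data through finitely many of the indicators $I(Z_t\in B_i)$. List the finitary sets in $\F_1^\infty$ as $D_1,D_2,\ldots$, with repetitions allowed, so that $D_i\in\F_1^i$. Regarding $D_i$ as a subset of $\A^i$, define the square summable sequences
\[
\Psi_t=\Big(2^{-i}I\{t+i-1\le T,\ (Z_t,\ldots,Z_{t+i-1})\in D_i\}\Big)_{i\ge1}.
\]
Let $SS_q$ be the minimum of $\sum_t\|\Psi_t-m(t)\|^2$ over step functions $m$ with $q$ breaks. Let $\tilde\tau_1<\cdots<\tilde\tau_k$ be the breaks of a minimizer for $q=k$.

\begin{lemma}\label{lem:pilot}
Under Assumption \ref{ass:seg}, $\tilde\tau_j-\tau_j=O_P(1)$ for each $j$. If also Assumption \ref{ass:all} holds with $\sum_l\beta(l)<\infty$, then the minimizer of $SS_q+qT^{3/4}$ equals $k$ with probability tending to one.
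\end{lemma}

This lemma follows the usual least squares argument \citep{lavielle}, and we claim no novelty for it. From now on $k$ is known. The asymptotic conclusions are unchanged if it is replaced by a consistent estimate.

The second stage refines each $\tilde\tau_j$. Take $N=\lfloor(\log_2T)^{1/3}\rfloor$, $n=\lfloor T^{1/2}\rfloor$ and $\eta=n^{-1/2}$. Fix any $\kappa^\circ\in\K_N$, and let $\Pi$ be the Euclidean projection onto $\K_N$.

\medskip
\noindent\textbf{Algorithm 1} (Certified localization).
\begin{enumerate}
\item Draw $U$ uniformly from $\{0,\ldots,N-1\}$ and $J$ uniformly from $\{0,\ldots,n-1\}$, independently of each other and of the data.
\item Let $w\equiv U\pmod N$ satisfy $w<\tilde\tau_j\le w+N$. For $|i|\le n$, let $W_i$ be the word of block $i$, which consists of the times in $(w+iN,w+(i+1)N]$. If a block leaves the sample, return $\tilde\tau_j$.
\item For $1\le i\le n$, define the linear function
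\[
L_i(\kappa)=\frac1N\sum_{t=1}^N\{f_t(W_{-i})+g_t(W_i)\}.
\]
\item Starting from $\kappa^\circ$, update $\kappa\leftarrow\Pi(\kappa-\eta\nabla L_i)$ for $i=J,J-1,\ldots,1$. Call the result $(\hat\delta,\hat f,\hat g)$.
\item Draw $s$ from $\hat\delta(\cdot\mid W_0)$ and return $\hat\tau_j=w+s$.
\end{enumerate}

The algorithm moves toward the change from both sides, starting at a random distance. The random start lets stationarity take the place of a uniform law of large numbers for the words. This is why no mixing rate is needed.

\subsection{Optimality}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:seg} and \ref{ass:jun}, for every loss $\ell$ and $1\le j\le k$,
\[
\limsup_{T\to\infty}E\ell(\hat\tau_j-\tau_j)\le R_\ell(P_{j-1},P_j).
\]
More precisely, once both segments adjacent to $\tau_j$ have length at least $(n+1)N$,
\begin{equation}\label{eq:oracle}
E\ell(\hat\tau_j-\tau_j)\le v_N+\frac{3N2^{N^2}}{\sqrt n}+\frac2N\sum_{l=1}^Nb(l)+E\min\Big\{1,\frac{|\tilde\tau_j-\tau_j|}{N}\Big\},
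\end{equation}
where $v_N$ is computed for $(P_{j-1},P_j)$.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} show that $R_\ell$ is the exact asymptotic minimax risk for absolutely regular sequences. The lower bound holds for an oracle who knows the segment laws, and one algorithm matches it for all such laws.

\subsection{Confidence Intervals}

Run the update of Step 4 once more, for $i=n,n-1,\ldots,1$. Let $\kappa_i$ be the iterate just before $L_i$ is used, and put
\[
\hat R=\frac1n\sum_{i=1}^nL_i(\kappa_i),
\]
with $\hat R=1$ if a block leaves the sample. Write $\hat\tau_{j,h}$ and $\hat R_h$ for the outputs under the loss $\ell_h$. For $\alpha\in(0,1)$, let $\hat h$ be the smallest $h\le T$ with $\hat R_h\le\alpha$, and let
\[
\hat C=\{\hat\tau_{j,\hat h},\ldots,\hat\tau_{j,\hat h}+\hat h-1\}.
\]
If there is no such $h$, take $\hat h=T$ and $\hat C=\{1,\ldots,T\}$. The target length is $h_\alpha=\min\{h:R_h(P_{j-1},P_j)\le\alpha\}$, which is finite by Theorem \ref{thm:test}.

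\begin{theorem}\label{thm:ci}
Suppose that Assumptions \ref{ass:seg} and \ref{ass:all} hold.
\begin{enumerate}
\item[(i)] For every loss $\ell$, $\hat R\to R_\ell(P_{j-1},P_j)$ in probability.
\item[(ii)] If $\alpha$ is not one of the numbers $R_h(P_{j-1},P_j)$, $h\ge1$, then $\Pr(\hat h=h_\alpha)\to1$ and $\liminf_T\Pr(\tau_j\in\hat C)\ge1-\alpha$.
\item[(iii)] If $h<h_\alpha$, no interval of $h$ points has asymptotic coverage $1-\alpha$ for all sequences that satisfy the two assumptions with these segment laws.
\end{enumerate}
\end{theorem}

\subsection{The Role of Absolute Regularity}

Consider a single change and the loss $\ell_1$. If $P$ and $Q$ have mutually singular one-dimensional marginals, then $a_1=0$ and hence $R_1=0$. An estimator that attains $R_1$, or any constant multiple of it, must therefore have the following property.

\begin{quote}
(E) $\Pr(\hat\tau_T=\tau)\to1$ whenever $\tau/T\to1/2$ and the two segments are independent, with fixed stationary absolutely regular laws whose one-dimensional marginals are mutually singular.
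\end{quote}

\begin{theorem}\label{thm:no}
Let $\A$ be uncountable, let the estimators $\hat\tau_T$ satisfy {\rm(E)}, and let $\epsilon\in(0,1)$. There are distinct stationary ergodic laws $P,Q$ with $R_1(P,Q)\le\epsilon$, and a junction $\Gamma\in\J_0$, with the following properties.
\begin{enumerate}
\item[(i)] Under $\Gamma$, $\rho(\F_{-\infty}^0,\F_1^\infty)\le\epsilon$, and both $\rho(\F_{-\infty}^0,\F_l^\infty)$ and $\rho(\F_{-\infty}^{-l},\F_1^\infty)$ tend to zero as $l\to\infty$.
\item[(ii)] There are even sample sizes $T_j\to\infty$ such that, when $\Gamma$ is shifted to $\tau=T_j/2$,
\[
\Pr(\hat\tau_{T_j}=\tau-j)\to1\qquad\text{as }j\to\infty .
\]
\end{enumerate}
\end{theorem}

Thus no estimator satisfies the conclusion of Theorem \ref{thm:upper} for $\ell_1$ if $\beta$ is replaced by $\rho$ in Assumption \ref{ass:jun}. By Lemma \ref{lem:pilot}, the first stage alone has bounded error in this example. When ergodic segments may be joined arbitrarily, as in \citet{khaleghi}, bounded error in all cases is incompatible with optimal risk in the absolutely regular cases.

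\section{Examples}

\subsection{Autoregressive sequence}\label{sec:ar}

Let $P$ and $Q$ be Gaussian AR(1) laws with unit variance, coefficient $\phi\in(0,1)$, and means $0$ and $\Delta>0$. With $\Phi$ the standard normal distribution function,
\[
a_h=2\Phi\Big(-\frac\Delta2\sqrt{1+(h-1)\frac{1-\phi}{1+\phi}}\Big).
\]
Fix $\Delta$ and $\alpha<\Phi(-\Delta/2)$, and let $\phi\to1$. By Theorem \ref{thm:test}, $h_\alpha$ has exact order $1/(1-\phi)$.

Now suppose that the laws are known and the segments are independent. The interval of Theorem \ref{thm:test} with $h=\lceil(1-\phi)^{-2}\rceil$ contains $\tau$ with probability tending to one. The increment $Z_{\tau+1}-Z_\tau$ is $N(\Delta,2)$. All other increments within distance $h$ of $\tau$ are uniformly $O_P(\{(1-\phi)\log h\}^{1/2})=o_P(1)$. The largest absolute increment in the interval therefore finds $\tau$ exactly with probability tending to one. Assuming independent segments understates the necessary length by an unbounded factor.

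\subsection{Sequences showing that the constants are sharp}\label{sec:sharp}

Let $U_t$ be independent and uniform on the circle. Let $P$ be the law of $Z_t=(U_t,U_{t+1})$, and let $Q$ make the $Z_t$ independent and uniform on the torus. Then $a_1=1$ and $a_2=0$. By Theorem \ref{thm:test}, an interval of two points contains the change almost surely. Choosing one of them at random shows that $R_1=1/2=a_1/2$.

For the upper constant, mark each integer interval of at most $m$ points independently with probability $\lambda$. Let $P$ be the law of the indicator of the union of the marked intervals, and $Q$ the law of the indicator of its complement. Then $a_1\le m(m+1)\lambda$. Let $\Gamma_1,\ldots,\Gamma_N$ have independent segments, and reveal to the estimator the marks of all intervals not contained in $[1,N]$. Let $\lambda\to0$ with $N$ fixed. With probability tending to one, no revealed marked interval meets $[1,N]$, and then only the pattern $Z_1\cdots Z_N$ is informative.

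Take $3m<t\le N-3m$. The pattern $0^t1^{N-t}$ has probability $1-o(1)$ under $\Gamma_t$, and at least $(m+1-d)\lambda(1-o(1))$ under $\Gamma_{t\pm d}$ for $1\le d\le m$. Each of the $m^2$ patterns $0^t1^u0^v1^{N-t-u-v}$ with $1\le u,v\le m$ has probability at least $\lambda(1-o(1))$ under both $\Gamma_t$ and $\Gamma_{t+u+v}$. An estimator names one location for each pattern, so
\[
\liminf_{\lambda\to0}\frac{R_1}{a_1}\ge\Big(1-\frac{6m}N\Big)\frac{m(m+1)+m^2}{m(m+1)} .
\]
The right side tends to $2$ as $N\to\infty$ and then $m\to\infty$.

\section{Conclusion}

We found the exact asymptotic minimax risk for locating a fixed change in an absolutely regular sequence with an unknown junction. It is attained without knowledge of the segment laws or of a mixing rate, and it equals a simple testing error up to a factor of two in either direction.

The results have limits. The convergence in Theorem \ref{thm:upper} is for fixed laws and comes with no rate. Algorithm 1 establishes attainability; its blocks grow very slowly, and we have not studied it numerically. The proof of (\ref{eq:oracle}) applies to any nonempty closed convex subset of $\K_N$, with $v_N$ replaced by the minimum over that subset, which may lead to more practical versions. Unbounded losses, confidence sets of variable length and a growing number of changes are not covered.

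\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

Choose $N$ and $\Gamma_t\in\J_t$ whose Bayes risk under the uniform prior is at least $R_\ell-\epsilon/2$. We modify them into absolutely regular junctions $\Gamma'_t$.

\emph{Step 1: a finite sufficient label.} Let $S$ be uniform on $\{1,\ldots,N\}$, let $Z\sim\Gamma_S$, and let $\pi(s\mid z)$ be the posterior. Fix an integer $K\ge2N/\epsilon$. Put $q_s(z)=\lfloor K\pi(s\mid z)\rfloor$ and $q(z)=(q_1(z),\ldots,q_N(z))$. Given $(S,Z)=(s,z)$, set $F=q(z)$ with probability $q_s(z)/\{K\pi(s\mid z)\}$. Otherwise let $F$ be a separate symbol $*_s$. The label $F$ takes finitely many values, and for a vector $q$,
\[
\Pr(S=s,F=q\mid Z=z)=I\{q(z)=q\}\,q_s/K .
\]
This is a function of $z$ times a function of $s$, while $F=*_s$ determines $S$. Hence $S$ and $Z$ are conditionally independent given $F$. Also $\Pr\{F\ne q(Z)\}\le N/K\le\epsilon/2$. Every estimator based on $F$ alone therefore has average risk at least $R_\ell-\epsilon$.

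\emph{Step 2: gluing along an overlap.} Consider a value $y$ of $F$ with positive probability. Let $G_y$ be the law of $Z$ given $F=y$, and let $a\le b$ be the smallest and largest possible values of $S$ given $F=y$. Let $G'_y$ be the law that agrees with $G_y$ on $\F_{-\infty}^b$ and on $\F_{a+1}^\infty$, and makes $\F_{-\infty}^a$ and $\F_{b+1}^\infty$ conditionally independent given $\F_{a+1}^b$. By Step 1, $\Gamma_t=\sum_y\Pr(F=y\mid S=t)G_y$. Define
\[
\Gamma'_t=\sum_y\Pr(F=y\mid S=t)\,G'_y .
\]
Every term with positive weight has $a\le t\le b$. Thus $\Gamma'_t$ and $\Gamma_t$ agree on $\F_{-\infty}^t$ and on $\F_{t+1}^\infty$, so $\Gamma'_t\in\J_t$. In the new experiment, $(S,F)$ has the same law as before and $Z$ is drawn from $G'_F$. An estimator based on $Z$ is then a randomized estimator based on $F$. Its average risk is at least $R_\ell-\epsilon$.

\emph{Step 3: absolute regularity.} Each $G_y$ has positive weight in its $\Gamma_a$ and its $\Gamma_b$. So there is a constant $C$ such that, for every $y$, $G'_y$ has a density $\psi_y\le C$ with respect to $P$ on $\F_{-\infty}^b$, and a density at most $C$ with respect to $Q$ on $\F_{a+1}^\infty$.

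Fix $\gamma>0$. By martingale convergence, for large $m$ every $\psi_y$ is within $\gamma$ in $L^1(P)$ of $\psi_{y,m}=E_P(\psi_y\mid\F_{-m}^b)$. Suppose that $s+l\le-m$, and let $\beta_P$ denote the mixing coefficient of $P$. The density $\psi_{y,m}$ is at most $C$ and is $\F_{s+l}^b$-measurable. Under $\psi_{y,m}P$, the joint law of $\F_{-\infty}^s$ and $\F_{s+l}^b$ is therefore within $C\beta_P(l)$ of a product law whose first factor is $P$.

Under $G'_y$, the observations after $b$ are generated from $Z_{a+1},\ldots,Z_b$ alone. Hence the joint law of $\F_{-\infty}^s$ and $\F_{s+l}^\infty$ under $G'_y$ is within $\gamma+C\beta_P(l)$ of a product law with first factor $P$. This factor does not depend on $y$, so the same holds for the mixture $\Gamma'_t$. A law within $d$ of some product law has $\beta\le3d$. Thus, under $\Gamma'_t$,
\[
\beta(\F_{-\infty}^s,\F_{s+l}^\infty)\le3\gamma+3C\beta_P(l).
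\]
After increasing $m$, the symmetric argument gives this bound with $\beta_Q$ when $s\ge N+m$. Every gap of length $2l+N+2m$ contains a gap of length $l$ of one of these two kinds. Letting $l\to\infty$ and then $\gamma\to0$ shows that $\Gamma'_t$ is absolutely regular. \qed

\subsection{Proof of Theorem \ref{thm:test}}

We use the maximal ergodic inequality: for a nonnegative stationary sequence $(\xi_u)$,
\[
\Pr(\xi_1+\cdots+\xi_m\ge m/2\text{ for some }m\ge1)\le2E\xi_1 .
\]

\begin{lemma}\label{lem:cusum}
Let $D\subset\A^h$ be a Borel set, $T\ge h$, and $\varphi_u=I\{(Z_{u+1},\ldots,Z_{u+h})\in D\}$. Let $\hat u$ be the smallest minimizer of $\sum_{0\le u<v}(\varphi_u-1/2)$ over $0\le v\le T-h+1$. For all $0\le t\le T$ and $\Gamma\in\J_t$,
\[
\Gamma(t\notin\{\hat u,\ldots,\hat u+h-1\})\le2\{P(D)+Q(D^c)\}.
\]
\end{lemma}

\begin{proof}
If $\hat u>t$, comparison with $v=t$ shows that the average of $1-\varphi_u$ over $t\le u<\hat u$ is at least $1/2$. These terms involve only observations after $t$, so this has probability at most $2Q(D^c)$. If $\hat u<t-h+1$, comparison with $v=t-h+1$ shows that the average of $\varphi_u$ over $\hat u\le u\le t-h$ is at least $1/2$. These terms involve only observations up to $t$. The maximal inequality in reversed time bounds this probability by $2P(D)$.
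\end{proof}

Taking $D$ to attain $a_h$ gives the interval in the theorem. With $T=\max(N,h)$, it gives $r_N\le2a_h$ for every $N$.

For the lower bound, fix $1\le t\le h$ and define a measure $G$ of mass $a_h$ as follows. On the block $Z_{t+1},\ldots,Z_{t+h}$, let $G$ be the minimum of $P$ and $Q$. Given this block, draw the earlier observations from their conditional law under $P$. Independently, draw the later ones from their conditional law under $Q$. Then $G\le P$ on $\F_{-\infty}^{t+h}$ and $G\le Q$ on $\F_{t+1}^\infty$. For $s\in\{t,t+h\}$, the law
\[
\Gamma_s=G+\frac{(P-G)|_{\F_{-\infty}^s}\otimes(Q-G)|_{\F_{s+1}^\infty}}{1-a_h}
\]
belongs to $\J_s$, where the second term is omitted if $a_h=1$. No interval of $h$ points contains both $t$ and $t+h$. The two risks of any estimator therefore sum to at least the mass of $G$. Averaging over $t$ gives $r_{2h}\ge a_h/2$. \qed

\subsection{Proof of Theorem \ref{thm:lp}}

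\emph{Step 1: duality.} Fix $\delta$ and $t$. Write the left side of (\ref{eq:cert}) as $c(x',x'')\in[0,1]$, where $x'$ and $x''$ are the two parts of the word. By linear programming duality, the maximum of $Ec$ over couplings of the $P$-law of $x'$ and the $Q$-law of $x''$ equals the minimum of $E_Pf+E_Qg$ subject to $c\le f+g$.

The minimum is attained by $[0,1]$-valued functions. To see this, replace an optimal $g$ by $\max_{x'}(c-f)$, whose oscillation is at most one. Move a constant between $f$ and $g$ so that $\min g=0$, and then replace $f$ by $\max_{x''}(c-g)$.

Every coupling of $x'$ and $x''$ comes from a junction, obtained by drawing each half-line from its conditional law given its code. Therefore
\begin{equation}\label{eq:game}
v_N=\min_{\delta\text{ based on }W}\ \sup_{\Gamma_t\in\J_t}\ \frac1N\sum_{t=1}^NE_{\Gamma_t}\ell(\delta-t)\ \ge\ r_N .
\end{equation}
Using shifted copies of the same junctions on consecutive groups of $M$ locations gives $Nr_N\ge\lfloor N/M\rfloor Mr_M$. Hence $\liminf v_N\ge R_\ell$.

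\emph{Step 2: a finitary rule.} We claim that for every $M$ and $\epsilon>0$ there is a finitary estimator $\delta_0$ with values in $\{1,\ldots,M\}$ such that
\begin{equation}\label{eq:fin}
\sup_{\Gamma_t\in\J_t}\frac1M\sum_{t=1}^ME_{\Gamma_t}\ell(\delta_0-t)\le r_M+\epsilon .
\end{equation}
The map $z\mapsto(I(z\in B_i))_{i\ge1}$ is a Borel injection of $\A$ into $\mathcal C=\{0,1\}^{\mathbb N}$. By the Lusin--Souslin theorem, it identifies $\A$ with a Borel subset of $\mathcal C$. A law on $\mathcal C^{\Z}$ with the two prescribed half-line marginals is carried by $\A^{\Z}$. Thus each $\J_t$ is a weakly compact convex set of laws on the compact space $\mathcal C^{\Z}$.

The minimax theorem of \citet{fan} allows the supremum and infimum of a function to be interchanged if it is affine in each argument, both domains are convex, and one domain is compact Hausdorff with the function continuous on it. The randomized finitary estimators form a convex set, and their average risk is continuous in $(\Gamma_1,\ldots,\Gamma_M)$. So the theorem applies. For fixed junctions, the infimum over finitary estimators equals the infimum over all estimators, because the finitary sets form an algebra that generates the Borel $\sigma$-field. This proves (\ref{eq:fin}).

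\emph{Step 3: the upper bound.} Since $P\ne Q$, some finitary set has different probabilities under the two laws. Threshold its frequency over a long stretch. By the ergodic theorem, this gives an $h$ and a finitary $D\in\F_1^h$ with $P(D)+Q(D^c)\le\epsilon$. Take $M\ge h/\epsilon$ and $\delta_0$ as in (\ref{eq:fin}). Choose $m\ge\max(M,h)$ so that $D$ and $\delta_0$ use only the indicators $I(Z_u\in B_i)$ with $i\le m$ and $|u|\le m$.

For $N\ge m$, define an estimator based on $W$. Compute $\hat u$ from Lemma \ref{lem:cusum} with $T=N$. Cut $\Z$ into cells of length $M$ with a uniformly random offset, and let $(w,w+M]$ be the cell containing $\hat u$. If $[w-m,w+m]\subset[1,N]$, return $w+\delta_0((Z_{w+u})_u)$. Otherwise return $1$.

Let $2m<t\le N-m$ and $\Gamma\in\J_t$, and let $(w^*,w^*+M]$ be the cell containing $t$. Then $\Pr(w\ne w^*)\le2\epsilon+h/M\le3\epsilon$. The position $t-w^*$ is uniform on $\{1,\ldots,M\}$. Given $t-w^*=s$, the law of $(Z_{w^*+u})_u$ belongs to $\J_s$. By (\ref{eq:fin}), the risk at $t$ is at most $r_M+4\epsilon$. There are at most $3m$ other values of $t$, so (\ref{eq:game}) gives $v_N\le R_\ell+4\epsilon+3m/N$. Let $N\to\infty$ and then $\epsilon\to0$. \qed

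\subsection{Proof of Lemma \ref{lem:pilot}}

Let $m_j=(2^{-i}P_j(D_i))_{i\ge1}$. The sets $D_i$ determine stationary laws, so $m_{j-1}\ne m_j$. Let $m^*(t)=m_j$ on segment $j$, and put $e_t=\Psi_t-m^*(t)$. Let $\zeta_K$ be the maximum of $\|\sum_{t\in H}e_t\|/|H|$ over all initial and final pieces $H$ of the segments with $|H|\ge K$.

Coordinate $i$ of such a sum differs by at most $i2^{-i}$ from the same sum for a two-sided stationary extension of the segment. Apply the ergodic theorem in both directions to each coordinate, and use dominated convergence over $i$. This shows that $\zeta_K\to0$ in probability as $K\to\infty$, uniformly in $T$. Each partial sum $\sum_{t\le s}e_t$ consists of at most $k+1$ initial pieces, each of norm at most $K+T\zeta_K$. Hence
\[
\Xi=\max_{a<b}\Big\|\sum_{a<t\le b}e_t\Big\|=o_P(T).
\]

Let $\hat m$ be a least squares fit with $q$ breaks. The difference $\hat m-m^*$ has norm at most one and has at most $k+q+1$ constant pieces. Expanding the square gives
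\begin{equation}\label{eq:ls}
SS_q-\sum_t\|e_t\|^2\ge\sum_t\|\hat m(t)-m^*(t)\|^2-2(k+q+1)\Xi .
\end{equation}
For $q=k$ the left side is nonpositive, so the sum on the right is $o_P(T)$. For small $\gamma>0$, if no fitted break lies within $\gamma T$ of $\tau_j$, that sum is at least $\lfloor\gamma T\rfloor\|m_j-m_{j-1}\|^2/2$. It follows that $\tilde\tau_j-\tau_j=o_P(T)$ for every $j$, and that the fitted levels $\hat m_j$ converge to $m_j$ in probability.

Suppose that $\tilde\tau_j>\tau_j$. With probability tending to one, $H=(\tau_j,\tilde\tau_j]$ is an initial piece of segment $j$ and $\tilde\tau_{j-1}<\tau_j$. Moving the break to $\tau_j$ while keeping the fitted levels cannot reduce the sum of squares. So the mean of $\Psi_t$ over $H$ is at least as close to $\hat m_{j-1}$ as to $\hat m_j$. If $|H|\ge K$, this forces $\zeta_K\ge\|m_j-m_{j-1}\|/2-o_P(1)$. The case $\tilde\tau_j<\tau_j$ is symmetric. Thus $\tilde\tau_j-\tau_j=O_P(1)$.

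Now let $\sum_l\beta(l)<\infty$. The covariance at lag $l\ge i$ of the indicators in coordinate $i$ is at most $\beta(l-i+1)$ in absolute value. Together with the boundary bound above, this gives $E\|\sum_{t\le s}e_t\|^2\le CT$ for all $s$. Summing over the multiples $s$ of $\lceil T^{2/3}\rceil$, and using $\|e_t\|\le1$ between them, gives $\Xi=O_P(T^{2/3})$. By (\ref{eq:ls}), $SS_k-SS_q\le4(k+1)(q-k)\Xi$ for all $q>k$. With probability tending to one, this is below the extra penalty. For $q<k$, some $\tau_j$ has no fitted break within a fixed fraction of $T$, so $SS_q-SS_k\ge cT-o_P(T)$ for a constant $c>0$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Write $\tau=\tau_j$, $P=P_{j-1}$, $Q=P_j$ and $\epsilon_T=3N2^{N^2}/\sqrt n$. Since $2^{N^2}=T^{o(1)}$, we have $\epsilon_T\to0$. Let $\kappa^*$ attain $v_N$.

\emph{Step 1: regret.} For arbitrary words, let $\kappa_n=\kappa^\circ$ and $\kappa_{i-1}=\Pi(\kappa_i-\eta\nabla L_i)$. We have $\|\nabla L_i\|^2=2/N\le2$, and projection does not increase the distance to $\kappa^*$. Hence
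\[
\|\kappa_{i-1}-\kappa^*\|^2\le\|\kappa_i-\kappa^*\|^2-2\eta\{L_i(\kappa_i)-L_i(\kappa^*)\}+2\eta^2 .
\]
Sum over $i$ and use $\|\kappa^\circ-\kappa^*\|^2\le3N2^{N^2}$ to obtain
\begin{equation}\label{eq:regret}
\frac1n\sum_{i=1}^nL_i(\kappa_i)\le\frac1n\sum_{i=1}^nL_i(\kappa^*)+\epsilon_T .
\end{equation}

\emph{Step 2: the correct block.} Let $w^*\equiv U\pmod N$ satisfy $w^*<\tau\le w^*+N$. The probability that $w\ne w^*$ is at most the last term of (\ref{eq:oracle}). It therefore suffices to study the algorithm with $w^*$ in place of $w$. Then $S=\tau-w^*$ is uniform on $\{1,\ldots,N\}$ and independent of the data and $J$. By (\ref{eq:cert}), the risk is at most
\begin{equation}\label{eq:split}
\frac1N\sum_{s=1}^N\big[E\{\hat f_s(W_0)\mid S=s\}+E\{\hat g_s(W_0)\mid S=s\}\big].
\end{equation}

\emph{Step 3: removing the junction.} Take two independent two-sided sequences with laws $P$ and $Q$, and cut them into blocks of length $N$. Let $X_i$ be the word of block $-i$ of the first, and $Y_i$ the word of block $i$ of the second. The sequence of pairs $(X_i,Y_i)_{i\in\Z}$ is stationary. Put
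\[
\bar L_i(\kappa)=\frac1N\sum_{t=1}^N\{f_t(X_i)+g_t(Y_i)\},
\]
and let $\bar\kappa=(\bar\delta,\bar f,\bar g)$ result from the updates with $\bar L_J,\ldots,\bar L_1$.

Condition on $S=s$. The variable $\hat f_s(W_0)$ lies in $[0,1]$. It depends only on $J$, the observations up to $\tau$, and the observations from $\tau+N-s+1$ onward. If these two groups of observations were independent, it would have the law of $\bar f_s(X_0)$. By Assumption \ref{ass:jun}, its mean is at most $E\bar f_s(X_0)+b(N-s+1)$.

Likewise, $\hat g_s(W_0)$ depends only on $J$, the observations up to $\tau-s$, and those after $\tau$. Its mean is at most $E\bar g_s(Y_0)+b(s)$. Hence (\ref{eq:split}) is at most
\[
E\bar L_0(\bar\kappa)+\frac2N\sum_{l=1}^Nb(l).
\]

\emph{Step 4: stationarity.} Run the recursion of Step 1 with $\bar L_n,\ldots,\bar L_1$, and call the iterates $\bar\kappa_i$. By stationarity, $(\bar\kappa_i,\bar L_i)$ has the same law as $(\bar\kappa,\bar L_0)$ given $J=n-i$. Since $J$ is uniform, (\ref{eq:regret}) gives
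\[
E\bar L_0(\bar\kappa)=\frac1n\sum_{i=1}^nE\bar L_i(\bar\kappa_i)\le L(\kappa^*)+\epsilon_T=v_N+\epsilon_T .
\]
This proves (\ref{eq:oracle}). Its first term converges to $R_\ell(P,Q)$ by Theorem \ref{thm:lp}. The other terms vanish because $\epsilon_T\to0$, $b(l)\to0$, $N\to\infty$ and $\tilde\tau_j-\tau_j=O_P(1)$. \qed

\subsection{Proof of Theorem \ref{thm:ci}}

(i) As above, we may replace $w$ by $w^*$ and condition on $U$. For every fixed $\kappa$ and $i\ge1$, $EL_i(\kappa)=L(\kappa)\ge v_N$. Taking expectations in (\ref{eq:regret}) gives $E\hat R\le v_N+\epsilon_T$.

For $1\le i<n$, put $\xi_i=L_i(\kappa_{i+1})-L(\kappa_{i+1})$, so that $|\xi_i|\le2$. Since $|L_i(\kappa_i)-L_i(\kappa_{i+1})|\le2\eta$,
\begin{equation}\label{eq:below}
\hat R\ge\frac{n-1}nv_N-2\eta+\frac1n\sum_{i<n}\xi_i .
\end{equation}
Consider four groups of observations: the blocks up to $-i-2$, block $-i$, block $i$, and the blocks from $i+2$ onward. Consecutive groups are separated by at least $N$ observations. Their joint law is therefore within $3\beta(N)$ of the product of their laws.

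The iterate $\kappa_{i+1}$ and every $\xi_{i'}$ with $i'\ge i+2$ depend only on the two outer groups. So $\xi_i\xi_{i'}$ has mean zero under the product law, and $|E\xi_i\xi_{i'}|\le24\beta(N)$. It follows that $n^{-1}\sum_{i<n}\xi_i\to0$ in $L^2$. By (\ref{eq:below}), the negative part of $\hat R-v_N$ has mean tending to zero. With the bound on $E\hat R$, this gives $E|\hat R-v_N|\to0$. Now apply Theorem \ref{thm:lp}.

(ii) We have $R_h>\alpha$ for $h<h_\alpha$, and $R_{h_\alpha}<\alpha$. Part (i), applied to these finitely many losses, gives $\Pr(\hat h=h_\alpha)\to1$. The coverage follows from Theorem \ref{thm:upper} for $\ell_{h_\alpha}$.

(iii) Every $P_i$ is absolutely regular, because its stretches of arbitrary length satisfy Assumption \ref{ass:all}. Apply Theorem \ref{thm:lower} to $(P_{j-1},P_j)$ with $\epsilon<R_h-\alpha$. Shift its $N$ junctions to the location of the $j$th change, and draw all other segments independently. The resulting sequences satisfy both assumptions. For one of them, the probability of missing the change is at least $R_h-\epsilon>\alpha$ for infinitely many $T$. \qed

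\subsection{Proof of Theorem \ref{thm:no}}

All uncountable complete separable metric spaces are Borel isomorphic, and the statement involves only the Borel structure. We may therefore take $\A=\{0,1\}\times[0,1]^{\mathbb N}$. We call the coordinates \emph{levels} $0,1,2,\ldots$. In every law below, different levels are independent processes. We index a sample of even size $T$ by $-T/2<t\le T/2$, and measure $\hat\tau_T$ on this scale.

\emph{Step 1: the laws.} For $i\ge1$, let $n_i\ge i^2/\epsilon^2$ be an integer and $p_i\in(0,1)$; both are chosen in Step 3. Define a stationary process $H_i$ as follows. It holds a pool of $n_i$ independent uniform numbers. At each time, the whole pool is renewed with probability $p_i$, and the output is the entry at an independent uniform index. A renewal erases the past, so $H_i$ is absolutely regular.

Under $P$, level $0$ is iid Bernoulli$(\epsilon/4)$ and the other levels are iid uniform. Under $Q$, level $0$ is iid Bernoulli$(1-\epsilon/4)$ and level $i$ is $H_i$. Any finitely many levels of $Q$ are jointly absolutely regular. By approximation, $Q$ is mixing in the ergodic-theoretic sense and hence ergodic. Level $0$ gives $a_1\le\epsilon/2$, so $R_1\le\epsilon$.

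Let $E_i$ be the event that the pool of $H_i$ is not renewed at times $-i+2,\ldots,1$, and that the indices at times $-i+1,\ldots,0$ are distinct. Under $\Gamma$, the two halves of level $0$ are independent. Level $i\ge1$ is iid uniform for $t\le-i$. Independently, for $t>-i$ it is $H_i$ conditioned on $E_i$. Its values at times $-i+1,\ldots,0$ are then distinct entries of one pool, so they are iid uniform. From time $1$ onward it has the law of $H_i$. Thus $\Gamma\in\J_0$.

\emph{Step 2: maximal correlation.} At level $i$, the past and the future are conditionally independent given the pool $\xi$ at time $1$. Let $V$ be the set of indices used at times $-i+1,\ldots,0$. It is a uniform subset of size $i$, independent of $\xi$. Let $\psi(\xi)$ be centered and square integrable, with Hoeffding decomposition $\sum_{u\ne\emptyset}\psi_u$. Given the past and its indices, the conditional mean of $\psi$ is $\sum_{\emptyset\ne u\subset V}\psi_u$. Its second moment is
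\[
\sum_{u\ne\emptyset}\Pr(u\subset V)E\psi_u^2\le\frac i{n_i}E\psi^2\le\frac{\epsilon^2}iE\psi^2 .
\]
The pool at time $l$ equals $\xi$ with probability $(1-p_i)^{l-1}$, and is otherwise fresh. So at level $i$,
\[
\rho(\F_{-\infty}^0,\F_l^\infty)\le(1-p_i)^{l-1}\epsilon\,i^{-1/2},\qquad
\rho(\F_{-\infty}^{-l},\F_1^\infty)\le I(i>l)\,\epsilon\,i^{-1/2}.
\]
For countably many independent pairs of $\sigma$-fields, the maximal correlation of the two joins is the supremum of the individual maximal correlations \citep[Theorem 5.1]{bradley}. This proves (i).

\emph{Step 3: choice of the parameters.} We choose $n_1,T_1,p_1,n_2,T_2,p_2,\ldots$ in this order, and also require $n_j\ge2^jT_{j-1}^2$, where $T_0=2$. Suppose that all choices up to $n_j$ have been made.

For $\xi\in[0,1]^{n_j}$, define a stationary law $Q_\xi$. Its levels below $j$ are as in $Q$. Level $j$ consists of iid draws from the entries of $\xi$, and the higher levels are iid uniform. This law is absolutely regular. Its one-dimensional marginal is singular to that of $P$, since level $j$ takes finitely many values.

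Let $\Lambda_j$ be the law obtained by drawing $\xi$ uniformly, and then using $P$ for $t\le-j$ and, independently, $Q_\xi$ for $t>-j$. Property (E) for each $\xi$, together with dominated convergence, gives
\begin{equation}\label{eq:fool}
\Lambda_j(\hat\tau_T\ne-j)\to0\qquad\text{as }T\to\infty .
\end{equation}

Let $\Gamma^{(j)}$ be $\Gamma$ with $p_j$ replaced by $0$ and with all levels above $j$ iid uniform. It involves only parameters already chosen. We compare it with $\Lambda_j$ level by level.
\begin{itemize}
\item At level $0$, the laws differ at $j$ times, and the density is at most $(4/\epsilon)^j$.
\item At a level $1\le i<j$, $\Gamma^{(j)}$ is $\Lambda_j$ conditioned on $E_i$ and on renewals at all times $-j+2,\ldots,-i+1$. This event has positive probability.
\item At level $j$, it is $\Lambda_j$ conditioned on distinct indices at times $-j+1,\ldots,0$. This event also has positive probability.
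\item At the higher levels, the laws agree.
\end{itemize}
Hence $\Gamma^{(j)}\le C_j\Lambda_j$ for a finite constant $C_j$ that does not depend on $T$. By (\ref{eq:fool}), we can choose an even $T_j>T_{j-1}$ with $\Gamma^{(j)}(\hat\tau_{T_j}\ne-j)\le1/j$. Set $p_j=1/(jT_j)$.

\emph{Step 4: comparison with $\Gamma$.} Consider the sample of size $T_j$. Under $\Gamma$, the pool at level $j$ is renewed within this sample with probability at most $p_jT_j=1/j$. At a level $i>j$, the observed values are iid uniform given that the pool indices used in the sample are distinct. The indices fail to be distinct with probability at most $T_j^2/n_i\le2^{-i}$. So the laws of the sample under $\Gamma$ and $\Gamma^{(j)}$ differ in total variation by at most $1/j+2^{-j}$. Therefore
\[
\Gamma(\hat\tau_{T_j}\ne-j)\le2/j+2^{-j}\to0,
\]
which proves (ii). \qed

\end{document}
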